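# How long is an infinite context window? Sharp gradient horizons for lossless spatial recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The SpatialRNN of Salvador-Pomarol et al. (2026) stores its past in a lossless wave medium, and each of its one-step Jacobians has spectrum on the unit circle. We determine how long its gradients survive when the inputs are i.i.d. and the loop gain $\varepsilon$ is small. For generic weights and any fixed width, the answer is $\varepsilon^{-3/2}$ steps. Before this time the Jacobian is asymptotically an isometry. On this time scale the mean gradient decays according to an explicit product of hyperbolic secants. For $\varepsilon^{-3/2}\ll T\ll\varepsilon^{-2}$, individual gradients grow like $\exp(\Xi\,\varepsilon^2T^{4/3})$, and we identify the law of the random constant $\Xi>0$. Both effects arise because the frequencies of the medium depend on its amplitude. Cancelling this dependence lengthens the window: tuning the biases gives at least $\varepsilon^{-5/3}$ steps, and pairing neurons with opposite feedback gains gives the optimal order $\varepsilon^{-2}$.

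## 1 Introduction

A recurrent network can learn a long-range dependency only if a long product of Jacobians remains usable (Bengio et al., 1994). Salvador-Pomarol et al. (2026) address this problem with the SpatialRNN, whose neurons interact through a discretized wave equation. They prove that the eigenvalues of every one-step Jacobian can be kept on the unit circle, whatever the activation slopes. They also point out that this does not control the product, and they observe a slow drift that does not look exponential.

Two standard arguments suggest how long the product should stay bounded. Let $\varepsilon$ be the gain of the loop from the medium through the neurons and back. Allowing arbitrary slopes gives the bound $e^{C\varepsilon t}$, and hence a guarantee of $\varepsilon^{-1}$ steps. Treating the slopes as independent in time gives a weakly disordered product of transfer matrices, whose growth sets in after $\varepsilon^{-2}$ steps (Pastur & Figotin, 1992). Neither argument accounts for the fact that the slopes depend on what the medium has stored.

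We therefore ask: *For how many steps does a lossless SpatialRNN preserve gradients while it reads noise, and which feature of the architecture sets this number?* The generic answer lies strictly between the two predictions. The medium accumulates its inputs like a random walk, so the signal it returns to the neurons has size $\varepsilon\sqrt t$. The cubic part of the activation then shifts the frequencies of the medium by $\varepsilon(\varepsilon\sqrt t)^2$. The accumulated phase $\varepsilon^3t^2$ reaches order one at $t=\varepsilon^{-3/2}$.

In this paper, we prove that the window has length $\varepsilon^{-2+1/(p+1)}$, where $p\in\{1,2,\ldots,\infty\}$ is computed explicitly from the weights and the input distribution, and generically $p=1$. We describe the end of the window through a closed formula for the mean gradient and a limit law for the growth of individual gradients. These results also show that weak damping fails to deliver its prescribed forgetting rate, and they lead to two weight constraints that extend the window.

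## 2 Weakly Coupled Spatial Computing Model

We study one block of the SpatialRNN, started at rest:

$$
h_t=\Phi(\eta_t+\varepsilon\Sigma B^\top\psi_t),\qquad \psi_{t+1}=W\psi_t-\alpha\psi_{t-1}+Bh_t,\qquad \psi_0=\psi_{-1}=0. \tag{1}
$$

Here $\eta_t=W_xx_t+b_h\in\mathbb R^n$ is the input drive, $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_n)$, and $B$ has columns $B_j$. The block is lossless when $\alpha=1$. The weights are fixed and $\varepsilon\to0$. Dividing the factor $\varepsilon$ differently between reading and writing only rescales $\psi$.

We make three assumptions throughout.

1. The matrix $W$ is symmetric, with orthonormal eigenvectors $u_k$ and eigenvalues $2\cos\omega_k$, where $\omega\in(0,\pi)^n$. For some $c,N>0$ and all $m\in\mathbb Z^n\setminus\{0\}$, we have $|e^{im\cdot\omega}-1|\ge c|m|^{-N}$.
2. The real activation $\Phi$ extends to a bounded holomorphic function on a strip around $\mathbb R$, as $\tanh$ does.
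3. The $\eta_t$ are i.i.d. copies of a vector $\eta=(\eta^{(j)})_j$ that excites every mode:
$$
\nu_k^2:=\tfrac12\operatorname{Var}\Big(\sum_jc_{jk}\Phi(\eta^{(j)})\Big)>0,\qquad c_{jk}:=\frac{u_k^\top B_j}{\sqrt{\sin\omega_k}}.
$$

The first assumption holds for almost every symmetric $W$ with $\|W\|<2$. For small $\varepsilon$ and $\alpha$ near $1$, the network satisfies the frozen-time stability conditions of Salvador-Pomarol et al. (2026, Theorem 3.3).

### 2.1 Mode Amplitudes and the Jacobian

We identify $\mathbb C^n$ with Euclidean $\mathbb R^{2n}$. Products and functions of vectors are taken componentwise. We write $r(z)=(|z_1|,\ldots,|z_n|)$ and $I(z)=r(z)^2/2$, and $\Rightarrow$ denotes convergence in law.

In the coordinates $z_{t,k}=\varepsilon\,u_k^\top(e^{i\omega_k}\psi_t-\psi_{t-1})/\sqrt{\sin\omega_k}$, Eq. (1) becomes

$$
z_{t+1}=e^{i\omega}\big(z_t+\varepsilon f(z_t,\eta_t)+(1-\alpha)Rz_t\big), \tag{2}
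$$

where, with $c_j=(c_{jk})_k$,

$$
f(z,\eta)=\sum_jc_j\,\Phi\big(\eta^{(j)}+\sigma_j\,c_j\cdot\operatorname{Im}z\big),\qquad Rz=\cot\omega\,\operatorname{Im}z-\operatorname{Re}z .
$$

Our object is the Jacobian $J_t=\partial z_t/\partial z_0$ along the trajectory. Up to a change of basis independent of $\varepsilon$, it is the full product of companion matrices used in backpropagation. The medium gradient with respect to an initial activation of neuron $j$ corresponds to $J_tv$ with $v=e^{i\omega}c_j$. When $\alpha=1$, the matrix $J_t$ is symplectic, so its smallest singular value is $1/\|J_t\|$.

### 2.2 Order of the Twist

The dependence of frequency on amplitude, or *twist*, is encoded by the polynomials

$$
H_q(I)=\sum_j\sigma_j^{2q+1}\,\mathbb E\Phi^{(2q+1)}(\eta^{(j)})\;\Pi_{q+1}\big(\tfrac12c_j^2I\big),\qquad \Pi_d(x)=\sum_{m_1+\cdots+m_n=d}\ \prod_k\frac{x_k^{m_k}}{(m_k!)^2}. \tag{3}
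$$

The *order of the twist* is the least $p\ge1$ with $H_p\not\equiv0$, and $p=\infty$ if there is none. We set

$$
T_*=\varepsilon^{-2+1/(p+1)}.
$$

For finite $p$, the twist is *nondegenerate* if $\nabla^2H_p(I)$ is invertible and has no zero entry for some, and hence almost every, $I$. The Hessian of $H_1$ is the constant matrix

$$
A_{kl}=\frac{2-\delta_{kl}}8\sum_j\sigma_j^3\,\mathbb E\Phi'''(\eta^{(j)})\,c_{jk}^2c_{jl}^2. \tag{4}
$$

**Proposition 2.1** (Generic twist). *Suppose that all $c_{jk}\neq0$, and let $q\ge1$ be the least integer such that $\mathbb E\Phi^{(2q+1)}(\eta^{(j)})\ne0$ for some $j$. Then, for almost every $\Sigma$, the twist has order $q$ and is nondegenerate.*

*Proof.* See Appendix A.6. ∎

*Remark 2.2.* The experiments of Salvador-Pomarol et al. (2026) use a lossless block that reads from several dissipative blocks. Our results also hold for the Jacobian of that first block. Additional blocks with fixed $\alpha_i<1$ and $\|W_i\|<2\sqrt{\alpha_i}$ change only the constants $\nu_k$, which are again assumed positive (Appendix A.6).

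## 3 Gradient Dynamics and the Length of the Context Window

We first identify the horizons over which gradients of all directions keep their size.

**Theorem 3.1** (Length of the window). *Let $\alpha=1$. If $p=\infty$, assume that $B\operatorname{diag}(\Phi'(\eta))\Sigma B^\top$ is not almost surely constant. Then, for any horizon $T=T(\varepsilon)$,*

$$
\max_{t\le T}\|J_t\|\to1\ \text{ in probability}\qquad\Longleftrightarrow\qquad T/T_*\to0.
$$

*Proof.* See Appendix A.2. In a frame that rotates with the medium, the state converges to a Brownian motion. For finite $p$, the Jacobian converges to the solution of a linear equation with coupling constant $(T/T_*)^{p+1}$. ∎

Two apparently opposite things happen when the window ends. Gradients averaged over the inputs vanish (Sec. 3.1), while the gradient along a typical input sequence explodes (Sec. 3.2).

### 3.1 Vanishing of the Mean Gradient

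The gradient of a population loss is an average over inputs. To describe this average, let $\lambda_{kl}=\nu_l\sqrt{iA_{kl}}$ and

$$
m_k(s)=\operatorname{sech}(\lambda_{kk}s)\prod_{l=1}^n\operatorname{sech}(\lambda_{kl}s). \tag{5}
$$

**Theorem 3.2** (Profile of the window). *Let $\alpha=1$ and $p=1$. Fix $s>0$, and set $t=\lfloor s\varepsilon^{-3/2}\rfloor$ and $\omega^\varepsilon=\omega-\varepsilon\nabla H_0$.*

1. *The mean Jacobian satisfies $e^{-it\omega^\varepsilon}\,\mathbb EJ_t\to\operatorname{diag}(m_1(s),\ldots,m_n(s))$.*
2. *If $s\ge1$ and $F:\mathbb C^n\to\mathbb R$ is bounded with bounded continuous derivative, then*
$$
\limsup_{\varepsilon\to0}\big\|\mathbb E\big[DF(\varepsilon^{-1/4}z_t)\,J_t\big]\big\|\le C\|F\|_\infty\max_k|m_k(s)|,
$$
*where $C$ depends on neither $F$ nor $s$.*

*Proof.* See Appendix A.4. We prove that $J_t$ is uniformly integrable and evaluate the limit with Mehler's formula. ∎

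The modulus $|m_k(s)|$ decays exponentially at rate $2^{-1/2}\sum_l(1+\delta_{kl})\nu_l|A_{kl}|^{1/2}$, which is positive for a nondegenerate twist. The state has size $\varepsilon^{1/4}$ at these times, so part 2 says that no smooth readout on the scale of the state avoids this decay. In a linear medium, by comparison, $\mathbb EJ_t$ is a rotation for all $t$.

### 3.2 Superexponential Growth of Individual Gradients

Let $\mathcal W$ be a Brownian motion in $\mathbb C^n$ whose $2n$ real coordinates are independent, with $\operatorname{Re}\mathcal W_k$ and $\operatorname{Im}\mathcal W_k$ having variance $\nu_k^2$ per unit time. For $\gamma\ge0$, define

$$
dZ_s=-\tfrac\gamma2Z_s\,ds+d\mathcal W_s,\qquad Z_0=0.
$$

For $r\in[0,\infty)^n$, let $\Lambda(r)$ be the top Lyapunov exponent of the linear system

$$
da_k=\nu_ky_k\,d\beta_k,\qquad dy=-\operatorname{diag}(r)\,\nabla^2H_p(r^2/2)\,a\,du \tag{6}
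$$

on $\mathbb R^{2n}$, where the $\beta_k$ are independent standard Brownian motions.

**Theorem 3.3** (Limit law beyond the window). *Suppose that the twist has finite order $p$ and is nondegenerate. Let $T_*\ll T\ll\varepsilon^{-2}$ and $\alpha=1-\gamma/T$, with $\gamma\ge0$ fixed. Then, for every fixed $v\ne0$,*

$$
\frac{\log|J_Tv|}{(T/T_*)^{2(p+1)/3}}\ \Rightarrow\ \Xi:=\int_0^1\Lambda(r(Z_s))\,ds,
$$

*and $0<\Xi<\infty$ almost surely. The same limit holds for $\log\|J_T\|$.*

*Proof.* See Appendix A.5. We divide the sequence into short blocks, on each of which the rescaled gradient follows Eq. (6), and add their contributions. ∎

For $p=1$ the normalization is $\varepsilon^2T^{4/3}$. Growth is faster than exponential in this range because the stored amplitude, and with it the twist, keeps increasing. For $n=p=1$ and $\gamma=0$, the evaluation of $\Lambda$ by Ariaratnam & Xie (1990) gives

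$$
\Xi=\frac{\pi\,|A|^{2/3}\nu^{4/3}}{2^{1/3}3^{1/6}\,\Gamma(1/3)^2}\int_0^1|\mathsf B_s|^{2/3}\,ds,
$$

where $\mathsf B$ is a standard planar Brownian motion.

## 4 Design Consequences

**Zero biases.** Take $\Phi=\tanh$ and centered Gaussian drives, as in noise padding. Gaussian integration by parts gives

$$
\mathbb E\Phi'''(\eta^{(j)})=\mathbb E\big[\eta^{(j)}\Phi''(\eta^{(j)})\big]/\operatorname{Var}\eta^{(j)}<0.
$$

By Proposition 2.1, generic weights then have $p=1$ and a window of order $\varepsilon^{-3/2}$.

**Tuned biases.** For any input distribution, the function $b\mapsto\mathbb E\tanh''((W_xx)_j+b)$ tends to zero at $\pm\infty$, so it has a critical point. Placing each bias at such a point makes $H_1$ vanish. The window is then at least of order $\varepsilon^{-5/3}$, with no change to the recurrent weights.

**Paired neurons.** Group the neurons into pairs $(j,j')$ with $B_j=B_{j'}$, $\sigma_j=-\sigma_{j'}$ and identically distributed drives. The terms of Eq. (3) cancel in pairs, so $p=\infty$, and gradients are preserved for all $T\ll\varepsilon^{-2}$. A pair still multiplies inputs with stored states, through the coefficient $\Phi'(\eta^{(j)})-\Phi'(\eta^{(j')})$. By Theorem 3.1, no network in our class whose linearized feedback depends on the input has a longer window.

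**Forgetting.** A block with $\alpha=1-1/T$ is meant to contract gradients by $e^{-1/2}$ over $T$ steps. Whether it does so is decided by the window.

**Corollary 4.1** (Longest attainable forgetting time). *Assume a nondegenerate twist, and let $\alpha=1-1/T$ with $\varepsilon^{-1}\le T\ll\varepsilon^{-2}$. If $T\ll T_*$, every singular value of $J_T$ tends to $e^{-1/2}$ in probability. If $T\gg T_*$, then $\|J_T\|\to\infty$ in probability.*

*Proof.* Take $\gamma=1$ in Proposition A.4 and Theorem 3.3, respectively. ∎

In the second case, gradients explode although every frozen-time eigenvalue lies strictly inside the unit circle. The generic threshold is $1-\alpha\asymp\varepsilon^{3/2}$. The guarantee of Salvador-Pomarol et al. (2026, Theorem A.3), which covers all inputs and all times, needs $1-\alpha\gtrsim\varepsilon$.

## 5 Conclusion

Under noisy inputs, a weakly coupled lossless SpatialRNN preserves gradients over a finite window, whose length is set by the order of the twist. The relevant design quantities are the mean odd derivatives of the activation, of order three and higher. Frozen-time spectra do not detect them.

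**Related work.** The instability created by twist and noise is known as shear-induced chaos (Lin & Young, 2008). The rescaling in our proof of Theorem 3.3 is due to Pinsky & Wihstutz (1988). Sharp exponents have been proved for planar oscillators (Baxendale & Goukasian, 2002; Chemnitz & Engel, 2023; Baxendale, 2026) and for a three-dimensional Euler triad (Kalgi & Punshon-Smith, 2026). These systems all have a single angle. For several angles, Lam & Kurchan (2014) formally derived a system of the form (6), over times during which the amplitudes stay frozen. Theorem 3.3 gives rigorous leading-order asymptotics with any number of angles, while the amplitudes diffuse from zero. It concerns finite horizons, whereas the rigorous works above concern stationary exponents.

The one-mode version of the limiting equation behind Theorem 3.2 is the nondispersive optical fiber channel, whose transition law is known (Mecozzi, 1994; Turitsyn et al., 2003). Dephasing calculations of this type for oscillators go back to Dykman & Krivoglaz (1971). The new part of Theorem 3.2 is that the gradient of the network converges to this limit, including in mean. For Hamiltonian networks, symplecticity was already known to give $\|J_t\|\ge1$ (Galimberti et al., 2023), which does not locate the onset of growth.

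**Limitation.** The results are asymptotic in $\varepsilon$ at fixed width, and we report no experiments. Our assumptions exclude correlated inputs, ReLU activations and media with repeated frequencies. Theorem 3.2 concerns first-order sensitivity and does not say that all information about early inputs is lost.

**Future work.** It remains to determine the growth law for $T\gtrsim\varepsilon^{-2}$, where saturation matters, and the length of the window when the width grows with $1/\varepsilon$.

## A Supplementary Theoretical Analysis

### A.1 Normal Form and Scaling Limit

Throughout the appendix, $\varepsilon^{-1}\le T\le\varepsilon^{-2}$ and $\alpha=1-\gamma/T$, so that $1-\alpha=O(\varepsilon)$. Set

$$
\rho=\varepsilon\sqrt T,\qquad \kappa=\varepsilon\rho^{2p}T=(T/T_*)^{p+1},
$$

with $\kappa=0$ if $p=\infty$. Let $\mathcal F_t$ be generated by $\eta_0,\ldots,\eta_{t-1}$. Integrals in $\theta$ use normalized Haar measure on $\mathbb T^n$.

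Write $f=\bar f+g$, where $\bar f(z)=\mathbb Ef(z,\eta)$. Then $\bar f(z)=\nabla\mathcal V(\operatorname{Im}z)$ for the potential

$$
\mathcal V(y)=\sum_j\int_0^{c_j\cdot y}\mathbb E\Phi(\eta^{(j)}+\sigma_ju)\,du.
$$

The average $\int\mathcal V(r\sin\theta)\,d\theta$ is analytic and even in each $r_k$. It therefore equals $H(r^2/2)$ for a function $H$ analytic on $[0,\infty)^n$. Expanding $\mathcal V$ and using $\int\sin^{2m}\theta_k\,d\theta=4^{-m}\binom{2m}m$ shows that $H=\sum_{q\ge0}H_q$ near zero.

**Lemma A.1** (Normal form). *Fix $r_0>0$. There is a change of variables $w=z+\chi(z)$, with $\chi=O(\varepsilon)$ in $C^2$ on bounded sets, under which one step of Eq. (2) becomes*

$$
w\mapsto\sqrt\alpha\,e^{i\Omega(w)}\big(w+\varepsilon g(w,\eta)\big)+O(\varepsilon^2),\qquad \Omega(w)=\omega-\tfrac{1-\alpha}2\cot\omega-\varepsilon\nabla H(I(w)).
$$

*The error bound holds in $C^1(\{|w|\le r_0\})$, uniformly in $\eta$.*

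*Proof.* Let $U=\varepsilon\bar f+(1-\alpha)R$ and $U_m(z)=\int e^{-im\cdot\theta}e^{-i\theta}U(e^{i\theta}z)\,d\theta$. Integration by parts gives $\|U_m\|_{C^2}\le C_N\varepsilon|m|^{-N}$ on bounded sets, for every $N$. By assumption 1, the series

$$
\chi=\sum_{m\ne0}\frac{U_m}{1-e^{im\cdot\omega}}
$$

converges and is $O(\varepsilon)$ in $C^2$. Since $e^{-i\omega}U_m(e^{i\omega}z)=e^{im\cdot\omega}U_m(z)$, we have $U(z)+e^{-i\omega}\chi(e^{i\omega}z)=\chi(z)+U_0(z)$. Hence the update is

$$
w\mapsto e^{i\omega}\big(w+U_0(w)+\varepsilon g(w,\eta)\big)+O_{C^1}(\varepsilon^2).
$$

The contribution of $R$ to $U_0(w)$ is $-\frac{1-\alpha}2(1+i\cot\omega)w$. For $w=re^{i\phi}$, the $k$th component of the contribution of $\bar f$ is

$$
\varepsilon e^{i\phi_k}\int e^{-i\theta_k}\partial_k\mathcal V(r\sin\theta)\,d\theta=-i\varepsilon w_k\,\partial_kH(I(w)),
$$

because the cosine part of the integrand is a total derivative in $\theta_k$. Expanding $\sqrt\alpha\,e^{i\Omega}$ to first order completes the proof. ∎

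We pass to a moving frame by setting

$$
\theta_t=\sum_{t'<t}\Omega(w_{t'}),\qquad \zeta_t=\rho^{-1}e^{-i\theta_t}w_t,\qquad V_t=\alpha^{-t/2}e^{-i\theta_t}\frac{\partial w_t}{\partial w_0}.
$$

Then $\zeta_0=O(T^{-1/2})$ and $V_0=\mathbb I$. The variables

$$
N_t=e^{-i\theta_t}g(w_t,\eta_t),\qquad K_t=e^{-i\theta_t}Dg(w_t,\eta_t)e^{i\theta_t}
$$

are uniformly bounded and have mean zero given $\mathcal F_t$. Let $v_t=V_tv_0$. As long as $|w_t|\le r_0$, Lemma A.1 and its derivative give

$$
\zeta_{t+1}=\sqrt\alpha\,(\zeta_t+T^{-1/2}N_t)+O(\rho/T), \tag{7}
$$

$$
v_{t+1}=v_t-i\varepsilon\rho^2\zeta_t\big(\nabla^2H(I(w_t))\operatorname{Re}(\bar\zeta_tv_t)\big)+\varepsilon K_tv_t+O(\varepsilon^2)v_t, \tag{8}
$$

$$
J_t=\alpha^{t/2}(\mathbb I+O(\varepsilon))\,e^{i\theta_t}V_t\,(\mathbb I+O(\varepsilon)). \tag{9}
$$

For finite $p$, the second term on the right of Eq. (8) is $-i(\kappa/T)\,\zeta_t(A_t\operatorname{Re}(\bar\zeta_tv_t))$, where

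$$
A_t=\rho^{2-2p}\nabla^2H(\rho^2I(\zeta_t)).
$$

For bounded $\zeta_t$ we have $A_t=\nabla^2H_p(I(\zeta_t))+O(\rho^2)$. For $p=\infty$ the term vanishes, by analyticity.

Let $\mathcal T_M$ be the first time at which $|\zeta_t|>M$, where $M\le r_0/\rho$. When working at level $M$, we freeze the tangent variables from time $\mathcal T_M$ on. We continue the other variables using $\theta_{t+1}=\theta_t+\omega$, $N_t=e^{-i\theta_t}g(0,\eta_t)$, and Eq. (7) without its error term.

**Lemma A.2** (Averaging of the noise). *Let $\rho\to0$ and $\tau\to\infty$, with $M$ fixed. Conditionally on any history up to any time $t_0$, both of which may vary with $\varepsilon$,*

$$
\tau^{-1/2}\sum_{t_0\le t<t_0+u\tau}N_t\Rightarrow\mathcal W_u
$$

*as processes. Moreover, $\zeta_{\lfloor sT\rfloor}\Rightarrow Z_s$ as processes.*

*Proof.* Put $\xi=g(0,\eta)$. Up to errors $O(\rho)$, the conditional means of $N_{t,k}\bar N_{t,l}$ and $N_{t,k}N_{t,l}$ are

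$$
e^{-i(\theta_{t,k}-\theta_{t,l})}\,\mathbb E\xi_k\bar\xi_l\qquad\text{and}\qquad e^{-i(\theta_{t,k}+\theta_{t,l})}\,\mathbb E\xi_k\xi_l .
$$

For fixed $m\ne0$ we have $e^{im\cdot\theta_{t+1}}=e^{im\cdot\omega}e^{im\cdot\theta_t}+O(\varepsilon)$, with $e^{im\cdot\omega}\ne1$. Summing this identity shows that any $\ell$ consecutive values of $e^{im\cdot\theta_t}$ add up to $O(1+\varepsilon\ell)$. Thus only the terms $\mathbb E|\xi_k|^2=2\nu_k^2$ survive averaging. The martingale functional central limit theorem gives the first claim. The second follows from Eq. (7) with $\tau=T$. ∎

In particular, $\lim_{M\to\infty}\limsup_{\varepsilon\to0}\mathbb P(\mathcal T_M\le sT)=0$. Limits in law may therefore be proved at a fixed level $M$.

**Lemma A.3** (Linear recursions). *Let $X_{t+1}=(\mathbb I+\tau^{-1/2}P_t+\tau^{-1}Q_t)X_t$, with $X_0\neq0$ deterministic. Suppose that $P_t,Q_t$ are $\mathcal F_{t+1}$-measurable, $\mathbb E[P_t\mid\mathcal F_t]=0$, $\|P_t\|\le C_0$ and $\|Q_t\|\le d$, where $1\le d\le\tau$.*

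1. *We have $\mathbb E|X_t|^4\le e^{Cdt/\tau}|X_0|^4$, where $C$ depends only on $C_0$.*
2. *For fixed $d$ and large $\tau$, we have $\mathbb E\log^2(|X_t|/|X_0|)\le C(C_0,d)L^2$ whenever $L\ge1$ and $t\le2L\tau$.*
3. *Let $d$ be fixed, $\tau\to\infty$ and $X_0\to x$. Suppose that $(\tau^{-1/2}\sum_{t<u\tau}P_t,\ \tau^{-1}\sum_{t<u\tau}Q_t)$ converges in law to a continuous process $(\mathcal P,\mathcal Q)$. Then $X_{\lfloor u\tau\rfloor}$ converges jointly with it to the solution of $dX=(d\mathcal P+d\mathcal Q)X$ started at $x$.*

*Proof.* For a unit vector $x$ and $E=\tau^{-1/2}P_t+\tau^{-1}Q_t$, we have

$$
|x+Ex|^4\le1+4\langle x,Ex\rangle+C\|E\|^2,\qquad\|E\|^2\le Cd/\tau.
$$

Conditioning and iterating gives part 1. For part 2, sum the expansion $\log|x+Ex|=\langle x,Ex\rangle+O(\|E\|^2)$. The result is a martingale of variance $O(L)$ plus a term of size $O(L)$.

Part 3 is the convergence theorem for stochastic equations of Kurtz & Protter (1991, Theorem 5.4). Its hypothesis on the drivers holds because, on bounded time intervals, the martingale parts have uniformly bounded quadratic variation and the remaining parts have uniformly bounded total variation. ∎

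**Proposition A.4** (Scaling limit). *If $\rho\to0$ and $\kappa\to\kappa_0<\infty$, then $(\zeta,V)_{\lfloor sT\rfloor}\Rightarrow(Z_s,Y_s)$ as processes, where*

$$
\dot Y_s=S_sY_s,\qquad Y_0=\mathbb I,\qquad S_sv=-i\kappa_0Z_s\big(\nabla^2H_p(I(Z_s))\operatorname{Re}(\bar Z_sv)\big).
$$

*In particular, $Y\equiv\mathbb I$ when $\kappa_0=0$, which includes the case $p=\infty$.*

*Proof.* Apply Lemmas A.2 and A.3(3) to Eq. (8), with $\tau=T$ and $P_t=\rho K_t$. The martingale driver tends to zero. ∎

### A.2 Proof of Theorem 3.1

Suppose that $T/T_*\to0$. Increasing $T$ if necessary, we may assume $T\ge1/\varepsilon$. Then $\rho\to0$ and $\kappa\to0$, so Proposition A.4 and Eq. (9) give $\max_{t\le T}\|J_t\|\to1$.

For the converse, by monotonicity and passage to subsequences, it suffices to show that convergence fails along every subsequence when $T=\lfloor s_0T_*\rfloor$ and $s_0>0$ is small and fixed.

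*Finite $p$.* Here $\rho\to0$ and $\kappa_0=s_0^{p+1}>0$, so $\max_{t\le T}\|J_t\|\Rightarrow\max_{s\le1}\|Y_s\|$. Since $\operatorname{Re}(\bar Z_sS_sv)=0$, we have $S_s^2=0$, and therefore $\det Y_s=1$. If the limiting maximum equals $1$, then every $Y_s$ is orthogonal. In that case $S_1$ is both antisymmetric and nilpotent, so it is zero. This event has probability zero, because $Z_1$ has a density and $\nabla^2H_p\not\equiv0$.

*The case $p=\infty$.* We have

$$
Dg(0,\eta)v=\sum_j\sigma_j\big(\Phi'(\eta^{(j)})-\mathbb E\Phi'(\eta^{(j)})\big)c_jc_j^\top\operatorname{Im}v.
$$

This map is nilpotent, and by hypothesis it is nonzero with positive probability. We can therefore choose $r_0$ so small that $\mathbb E[\|K_t+K_t^\top\|_F^2\mid\mathcal F_t]\ge c>0$ whenever $|w_t|\le r_0$.

Work at level $M=r_0/\rho$. The constants below do not depend on $s_0$. By Eq. (7) and Doob's inequality, $\mathbb P(\mathcal T_M\le T)=O(s_0)$. Lemma A.3(1) with $\tau=\varepsilon^{-2}$ bounds the fourth moment of $V_t$, and Eq. (8) then gives $\mathbb E\|V_t-\mathbb I\|^2\le Cs_0$ for $t\le T$. Substituting this bound into Eq. (8) yields

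$$
V_T^\top V_T=\mathbb I+\mathcal S+O_{L^1}(s_0),\qquad \mathcal S=\varepsilon\sum_{t<T\wedge\mathcal T_M}(K_t+K_t^\top).
$$

The martingale $\mathcal S$ satisfies $\mathbb E\|\mathcal S\|_F^2\ge cs_0$ and $\mathbb E\|\mathcal S\|_F^4\le Cs_0^2$. By the Paley–Zygmund and Markov inequalities, for small $s_0$ we have $\|V_T^\top V_T-\mathbb I\|\ge c\sqrt{s_0}$ and $\mathcal T_M>T$ with probability bounded away from zero. Since $\det J_T=1$, Eq. (9) rules out $\|J_T\|\to1$. ∎

### A.3 A Recursion for Gradient and Energy

The two remaining proofs track the variations of the mode energies along with $v_t$. This keeps the coefficients regular even where an amplitude vanishes. Assume that $p<\infty$ and $\kappa\ge1$, and set

$$
\mu=\kappa^{-1/3},\qquad\tau=\mu^2T,\qquad a_t=\mu^{-1}\operatorname{Re}(\bar\zeta_tv_t),\qquad X_t=(a_t,v_t).
$$

Since $\kappa\le\varepsilon T$, we have $\tau\to\infty$. Also $|X_0|=(1+o(1))|v_0|$. Write $\Delta$ for one-step increments. We claim that, while $|w_t|\le r_0$,

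$$
\begin{aligned}
\Delta a_t&=\tau^{-1/2}\operatorname{Re}\big(\bar N_tv_t+\rho\bar\zeta_tK_tv_t\big)+\tau^{-1}O(e_t)X_t,\\
\Delta v_t&=-i\tau^{-1}\zeta_t(A_ta_t)+\tau^{-1/2}\rho\mu K_tv_t+\tau^{-1}O(\rho^2\mu^2)v_t,
\end{aligned} \tag{10}
$$

where $e_t=(\mu+\tau^{-1/2})(1+|\zeta_t|)(1+\|A_t\|)$.

The second line is Eq. (8), because $\kappa\mu/T=1/\tau$ and $\varepsilon=\rho\mu\tau^{-1/2}$. For the first line, expand

$$
\mu\,\Delta a_t=\operatorname{Re}\big(\bar\zeta_t\,\Delta v_t+\overline{\Delta\zeta_t}\,v_t+\overline{\Delta\zeta_t}\,\Delta v_t\big).
$$

The twist drops out of the first product exactly, since $\operatorname{Re}(-i\bar\zeta_t\zeta_t(A_ta_t))=0$. For the second product, Eq. (7) gives

$$
\Delta\zeta_t=\mu\tau^{-1/2}N_t+O\big(\mu^2\tau^{-1}(1+|\zeta_t|)\big).
$$

For the third, $|\zeta_t|\le r_0/\rho$ and $\varepsilon T\ge1$ imply $\Delta\zeta_t=O(\mu\tau^{-1/2})$. Dividing by $\mu$ proves the claim.

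### A.4 Proof of Theorem 3.2

Take $T=\varepsilon^{-3/2}$, so that $\kappa=\mu=1$, $\tau=T$ and $\rho=\varepsilon^{1/4}$.

*Step 1: convergence in law.* We have

$$
\theta_t=t\omega^\varepsilon-T^{-1}\sum_{t'<t}AI(\zeta_{t'})+o_{\mathbb P}(1).
$$

By Proposition A.4, the pair $e^{-it\omega^\varepsilon}(z_t/\rho,J_t)$ converges in law to $e^{-i\Theta_s}(Z_s,Y_s)$, where $\Theta_s=\int_0^sAI(Z_u)\,du$. Let $\varphi_s(z)$ solve

$$
d\varphi=-i\,(AI(\varphi))\,\varphi\,ds+d\mathcal W,\qquad\varphi_0=z.
$$

Adapted coordinate rotations of $d\mathcal W$ preserve its law. The solution is therefore global, and as a process it has the law of

$$
\exp\Big(-i\int_0^sAI(z+Z_u)\,du\Big)(z+Z_s). \tag{11}
$$

At $z=0$, differentiation shows that $e^{-i\Theta}Y$ solves the corresponding variational equation. The limiting pair thus has the law of $(\varphi_s(0),D\varphi_s(0))$.

*Step 2: uniform integrability.* Since $p=1$, the matrix $A_t$ is bounded while $|w_t|\le r_0$. For $1\le M\le M_0:=\lfloor r_0/\rho\rfloor$, Eq. (10) and Lemma A.3(1) with $d=CM$ give

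$$
\mathbb E\big[\|J_t\|^4;\,\mathcal T_M>t\big]\le Ce^{CM}.
$$

For small $\varepsilon$, Eq. (7) and Azuma's inequality give $\mathbb P(\mathcal T_M\le t)\le Ce^{-cM^2}$ in the same range. The constant $c$ does not depend on $r_0$, because $g$ is globally bounded. Finally, Eq. (2) gives the deterministic bound $\|J_t\|\le e^{C_1\varepsilon t}\le e^{C_1s/\rho^2}$.

Choose $r_0$ with $cr_0^2>2C_1s$. Splitting according to the least integer $M\geq1$ with $\mathcal T_M>t$ and applying Cauchy–Schwarz, we obtain

$$
\mathbb E\|J_t\|^2\le C\sum_{M\ge1}e^{CM-c(M-1)^2/2}+Ce^{2C_1s/\rho^2-cM_0^2}\le C.
$$

We may therefore pass to the limit in both expectations of the theorem. In part 2 we do so along subsequences on which $e^{it\omega^\varepsilon}$ converges, and absorb the limiting rotation into $F$. It remains to study

$$
\mathcal G_F(v)=\mathbb E\big[DF(\varphi_s(0))\,D\varphi_s(0)v\big].
$$

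*Step 3: differentiation under the expectation.* For $0<|z|\le1$, set

$$
\tilde v=\frac{\varphi(z)-\varphi(0)}{|z|},\qquad \tilde a=\frac{I(\varphi(z))-I(\varphi(0))}{|z|}.
$$

Itô's formula gives

$$
d\tilde a=\operatorname{Re}(\overline{\tilde v}\,d\mathcal W),\qquad d\tilde v=-i\big[(AI(\varphi(z)))\,\tilde v+(A\tilde a)\,\varphi(0)\big]ds.
$$

The first term in $d\tilde v$ preserves $|\tilde v|$. Hence, after stopping when $|\varphi(0)|$ reaches $M$, the fourth moment of $(\tilde a,\tilde v)$ is at most $Ce^{CM}$. By Eq. (11), the running maximum of $|\varphi(0)|$ has Gaussian tails. Summing over $M$ as in Step 2 shows that the difference quotients $\tilde v$ are bounded in $L^2$.

Consequently, $\mathcal G_F$ is the derivative of $z\mapsto\mathbb EF(\varphi_s(z))$ at zero, for every $F$ with bounded continuous derivative.

*Step 4: evaluation.* Rotation invariance gives $\mathcal G_{F(e^{i\theta}\cdot)}(v)=\mathcal G_F(e^{i\theta}v)$. In particular, $\mathbb ED\varphi_s(0)$ commutes with all coordinate rotations, so it is a complex diagonal matrix. If $F$ is real and $v$ is supported on coordinate $k$, the same identity gives

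$$
\mathcal G_F(v)=2\operatorname{Re}\mathcal G_{F_k}(v),\qquad F_k(y)=\int e^{-i\theta_k}F(e^{i\theta}y)\,d\theta.
$$

Since $F_k(e^{i\theta}y)=e^{i\theta_k}F_k(y)$, Eq. (11) and the Feynman–Kac formula yield

$$
\mathbb EF_k(\varphi_s(z))=\int F_k(y)\prod_l\mathcal K_{kl}(z_l,y_l)\,dy.
$$

Here $\mathcal K_{kl}$ is Mehler's kernel for the potential $iA_{kl}|y|^2/2$. With $q_{kl}=\lambda_{kl}\coth(\lambda_{kl}s)$, it is

$$
\mathcal K_{kl}(x,y)=\frac{q_{kl}\operatorname{sech}(\lambda_{kl}s)}{2\pi\nu_l^2}\exp\Big(-\frac{q_{kl}}{2\nu_l^2}\big[|x|^2+|y|^2-2\operatorname{sech}(\lambda_{kl}s)\operatorname{Re}(\bar xy)\big]\Big).
$$

The classical formula extends from $\lambda^2>0$ to $\operatorname{Re}\lambda^2\ge0$ by analytic continuation. Indeed, in that half-plane,

$$
\operatorname{Re}(\lambda\coth\lambda s)=\frac1s+\sum_{j\ge1}\operatorname{Re}\frac{2s\lambda^2}{s^2\lambda^2+\pi^2j^2}\ge\frac1s.
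$$

Differentiating at $z=0$ gives

$$
\mathcal G_{F_k}(v)=m_k(s)\int F_k(y)\,\frac{q_{kk}}{\nu_k^2}\operatorname{Re}(\bar v_ky_k)\prod_l\frac{q_{kl}}{2\pi\nu_l^2}e^{-q_{kl}|y_l|^2/2\nu_l^2}\,dy.
$$

For $F_k(y)=y_k$ the integral equals $v_k$, which proves part 1.

For $s\ge1$, both $|q_{kl}|$ and $|q_{kl}|/\operatorname{Re}q_{kl}$ are bounded. This holds because either $q_{kl}=1/s$, or $q_{kl}$ converges as $s\to\infty$ to a number with positive real part. The integral is therefore at most $C\|F\|_\infty|v|$ in modulus, which proves part 2. ∎

### A.5 Proof of Theorem 3.3

Let $\mathcal Y^r_u$ be the fundamental matrix of Eq. (6). For integers $L\ge1$, let $\Lambda_L^-(r)$ and $\Lambda_L^+(r)$ be the minimum and maximum of $L^{-1}\mathbb E\log|\mathcal Y_L^rx|$ over unit vectors $x$. These functions are continuous in $r$. By Itô's formula, they are bounded on bounded sets, uniformly in $L$.

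**Lemma A.5** (Growth at frozen amplitude). *For almost every $r$, we have $\Lambda(r)>0$ and $\Lambda^\pm_L(r)\to\Lambda(r)$ as $L\to\infty$.*

*Proof.* We use Furstenberg's theorem in the following form (Bougerol & Lacroix, 1985, Part A, Chapter III). Let $g_j$ be i.i.d. real matrices of determinant one with $\mathbb E\log\|g_1\|<\infty$. Suppose that the closed group generated by their support is noncompact and preserves no finite union of proper nonzero subspaces. Then the top exponent is positive, and $L^{-1}\mathbb E\log|g_L\cdots g_1x|$ converges to it uniformly over unit vectors $x$.

We apply this to $\mathcal Y_1^r$, which has determinant one and finite moments. For almost every $r$, the matrix $G=-\operatorname{diag}(r)\nabla^2H_p(r^2/2)$ is invertible and has no zero entry. With $\mathbf e_k$ the standard basis vectors, define

$$
E_0(a,y)=(0,Ga),\qquad E_k(a,y)=(y_k\mathbf e_k,0).
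$$

Since $E_k^2=0$, the Itô and Stratonovich forms of Eq. (6) agree. By the Stroock–Varadhan support theorem, the support of $\mathcal Y_1^r$ contains $e^{cE_k}e^{E_0}$ for every $c\in\mathbb R$: take controls that vanish except during a short final interval. The group thus contains the unbounded one-parameter subgroups $e^{cE_k}$ and their conjugates by $e^{E_0}$.

Suppose that the group preserves a finite union of nonzero subspaces, and let $\mathcal U$ be a maximal member. Connected subgroups preserve $\mathcal U$, so it is invariant under their generators

$$
E_{k,b}(a,y)=(y-bGa)_k\,(\mathbf e_k,\,bG\mathbf e_k),\qquad b\in\{0,1\}.
$$

Because $G$ is invertible, these maps have no common nonzero null vector. Hence $\mathcal U$ contains $(\mathbf e_k,bG\mathbf e_k)$ for some $k$ and $b$. Applying $E_{l,1-b}$ gives $\pm G_{lk}(\mathbf e_l,(1-b)G\mathbf e_l)$ for every $l$. One more application shows that $\mathcal U$ contains all the vectors $(\mathbf e_l,0)$ and $(\mathbf e_l,G\mathbf e_l)$. These span $\mathbb R^{2n}$, so $\mathcal U$ is not proper. ∎

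Under the hypotheses of the theorem, $\rho\to0$ and $\mu\to0$. Fix $M$ and $L$, and work at level $M$. Set

$$
\ell=\lceil L\tau\rceil,\qquad \Delta_j=\log\big(|X_{(j+1)\ell}|/|X_{j\ell}|\big).
$$

*Step 1: fluctuations are negligible.* By Eq. (10) and Lemma A.3(2), we have $\mathbb E[\Delta_j^2\mid\mathcal F_{j\ell}]\le CL^2$. The same bound holds for the final incomplete block. There are at most $1/(L\mu^2)$ complete blocks, so $\mu^2$ times the sum of the centered increments has variance $O(L\mu^2)$. Therefore

$$
\mu^2\log\frac{|X_T|}{|X_0|}=\mu^2\sum_{j<\lfloor T/\ell\rfloor}\mathbb E[\Delta_j\mid\mathcal F_{j\ell}]+o_{\mathbb P}(1). \tag{12}
$$

*Step 2: growth on one block.* Fix $\iota>0$. Call block $j$ *good* if $j\ell<\mathcal T_M$, $|\zeta_{j\ell}|\le M-1$ and $\min_k|\zeta_{j\ell,k}|\ge\iota$. We claim that, uniformly over good blocks and their histories,

$$
\Lambda_L^-(r(\zeta_{j\ell}))-o(1)\le L^{-1}\mathbb E[\Delta_j\mid\mathcal F_{j\ell}]\le\Lambda_L^+(r(\zeta_{j\ell}))+o(1). \tag{13}
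$$

By compactness, it suffices to consider sequences of histories along which $\zeta_{j\ell}\to\zeta$ and $X_{j\ell}/|X_{j\ell}|\to(a,v)$. The identity $\operatorname{Re}(\bar\zeta_tv_t)=\mu a_t$ forces $\operatorname{Re}(\bar\zeta v)=0$. Thus $v=i(\zeta/r)y$, where $r=r(\zeta)$ and $y\in\mathbb R^n$.

By Eq. (7), the state $\zeta_t$ moves by $O_{\mathbb P}(\mu)$ during the block. In particular, stopping occurs with probability $o(1)$. Apply Lemmas A.2 and A.3(3) to Eq. (10). On the time scale $\tau$, the normalized process $X$ converges to the solution of

$$
da=\operatorname{Re}(\bar v\,d\mathcal W),\qquad dv=-i\zeta\big(\nabla^2H_p(I(\zeta))\,a\big)du.
$$

This equation preserves the form $v=i(\zeta/r)y$, for which $|v|=|y|$. In the variables $(a,y)$ it is exactly Eq. (6). Hence $\Delta_j\Rightarrow\log|\mathcal Y_L^r(a,y)|$. The second-moment bound of Step 1 gives convergence of the means, which proves Eq. (13).

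*Step 3: summation.* By Lemma A.2, the fraction of blocks that are not good tends to zero in probability when $\varepsilon\to0$ and then $\iota\to0$, on the event $\max_{t\le T}|\zeta_t|\le M-1$. Each such block has $|\mathbb E[\Delta_j\mid\mathcal F_{j\ell}]|\le CL$. The event has probability arbitrarily close to one for large $M$. Since $\mu^2L\sim\ell/T$, inserting Eq. (13) into Eq. (12) produces Riemann sums, and we obtain

$$
\int_0^1\Lambda_L^-(r(\zeta_{\lfloor sT\rfloor}))\,ds-o_{\mathbb P}(1)\le\mu^2\log\frac{|X_T|}{|X_0|}\le\int_0^1\Lambda_L^+(r(\zeta_{\lfloor sT\rfloor}))\,ds+o_{\mathbb P}(1).
$$

These estimates are uniform in $v_0\neq0$. Before stopping, $|v_t|\le|X_t|\le C\mu^{-1}|v_t|$, and $\mu^2\log\mu\to0$. By Eq. (9), we may therefore replace the middle expression by $\mu^2\log|J_Tv|$. Taking the maximum over a basis gives the same bounds for $\mu^2\log\|J_T\|$.

The two integrals converge in law to $\int_0^1\Lambda_L^\pm(r(Z_s))\,ds$. Since $Z_s$ has a density for $s>0$, Lemma A.5 and dominated convergence show that both tend almost surely to $\Xi$ as $L\to\infty$, and that $0<\Xi<\infty$. Finally, $\mu^2=(T/T_*)^{-2(p+1)/3}$. ∎

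### A.6 Generic Weights and Dissipative Blocks

*Proof of Proposition 2.1.* The polynomials $H_1,\ldots,H_{q-1}$ vanish. The product of the determinant and all the entries of $\nabla^2H_q$ is a polynomial in $(\Sigma,I)$, and it suffices to show that this polynomial is nonzero.

Let only one gain $\sigma_j$ be nonzero, with $j$ as in the statement. After a diagonal rescaling of $I$, the function $H_q$ is a nonzero multiple of $\Pi_d$, where $d=q+1$. At $(1,0,\ldots,0)$, the matrix $((d-2)!)^2\nabla^2\Pi_d$ has entries

$$
\frac1{d(d-1)},\qquad\frac1{d-1},\qquad\frac12,\qquad1
$$

in positions $(1,1)$, $(1,k)$, $(k,k)$ and $(k,l)$, respectively, for distinct $k,l>1$. None of these is zero. The Schur complement of the first entry is $-\frac12\mathbb I-\frac1{d-1}\mathbf 1\mathbf 1^\top$, which is invertible. ∎

*Proof of Remark 2.2.* Let $y_t$ be $\varepsilon$ times the two-step state of the dissipative blocks, and let $\eta_t$ now include their drives. By triangularity, $y_t$ does not depend on $z$. Its linear update matrix $P$ has spectral radius below one, and $\Phi$ is bounded. Hence $y_t=O(\varepsilon)$ and

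$$
y_{t+1}=Py_t+\varepsilon\,b(\eta_t)+O(\varepsilon^2)
$$

for a bounded function $b$. These blocks add a linear term $Qy_t$ inside the parentheses of Eq. (2).

Set $\Gamma=\sum_{m\ge0}e^{-im\omega}QP^m$, so that $\Gamma=Q+e^{-i\omega}\Gamma P$. Then $z_t+\Gamma y_t$ satisfies Eq. (2) with $f$ replaced by $f+e^{-i\omega}\Gamma b(\eta)$, up to an adapted error $O(\varepsilon^2)$ in $C^1$.

The added term is constant in $z$, so it changes neither $U_0$ nor $Dg$. It only changes $2\nu_k^2=\mathbb E|g_k(0,\eta)|^2$. The proofs above use the error terms only through their size and adaptedness, so they apply unchanged. ∎
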